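# Invariance Learning based on Label Hierarchy: How Many Domains Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance Learning based on a label hierarchy fits a fine classifier in a single domain and requires only a coarse label to be invariant across additional domains. We ask how many additional domains make the fine classifier robust. We allow arbitrary measurable features, $K$ fine classes, and a finite-valued background whose distribution depends on the class and the domain. With binary coarse labels, the invariance constraint admits spurious features until the number of domains is linear in $K$. Nevertheless, the *minimizer* is correct much earlier. If each input has at most $r$ plausible labels and the hierarchy cuts across these ambiguities, then $O(r\log(2K/r))$ random domains suffice for exact recovery of the invariant predictor. We prove a matching lower bound. The cross entropy in the single finely labeled domain plays the role of the $\ell_1$ norm in compressed sensing. We also show that a number of domains independent of $K$ and $r$ suffices when their backgrounds depend only on the coarse label and that label is never certain.

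## 1 Introduction

A classifier may rely on features, such as the background of an image, whose relation to the label changes between domains. Invariance Learning (IL) [1] counters these *spurious correlations* by keeping only features that predict the label in the same way in several training domains.

Toyota and Fukumizu [14] proposed to lower the annotation cost of IL through a label hierarchy. The target label $Y$ is observed in one domain, and a coarser label $Z=g(Y)$ is observed in $n$ additional domains. Their method minimizes the risk for $Y$ among the features that are invariant for $Z$. Their motivating example has 10,001 fine classes and two coarse ones.

Invariance for $Y$ implies invariance for $Z$, but the method needs a converse. The theory in [14] concerns cross-validation among variable selections, and does not determine when the constrained problem has the right solution. The question matters for the annotation budget: little is saved if one-bit labels must be collected in thousands of domains.

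The usual route to a guarantee for IL is to show, or assume, that every feasible feature is truly invariant [1, 15]. We show that this route requires a number of domains linear in the size of the largest coarse class. A much smaller number suffices for a different reason. A spurious feature can satisfy the coarse constraints by lumping together many fine classes whose shifts cancel. The fine cross entropy charges for this lumping, and the charge exceeds what the background can repay.

The paper makes the following contributions.

- We prove that $O(r\log(2K/r))$ random domains make the invariant predictor the unique solution over all measurable features. The guarantee is stable under approximate sparsity and approximate invariance (Theorem 3.1).
- We prove that this order is optimal. With fewer domains, a feature that sees only the background can be exactly feasible and have lower training risk than the invariant predictor (Theorem 3.3).
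- We prove that $2S-1$ generic domains suffice, where $S$ is the number of background types, if their shifts follow the hierarchy and the coarse label is never certain (Theorem 3.4).

## 2 Invariance Learning with Coarse Labels

**Notations.** We write $\mathcal P_A$ for the probability vectors on a finite set $A$, and $[m]=\{1,\dots,m\}$. Entropy and Kullback–Leibler divergence are $H$ and $\mathrm{KL}$, with natural logarithms. The fine labels are $\mathcal Y=[K]$. A hierarchy is a surjection $g:\mathcal Y\to\mathcal Z$ with $|\mathcal Z|\ge2$, and its fibers are the *coarse classes*. For $v\in\mathcal P_{\mathcal Y}$, the vector $g_*v\in\mathcal P_{\mathcal Z}$ is its image under $g$.

### 2.1 Domains and objective

An input is $X=(X_1,X_2)$. The object $X_1$ takes values in a standard Borel space, and the background $X_2$ takes values in $[S]$, with $S\ge2$. A *task* is a law of $(X_1,Y)$. Its *invariant predictor* is $p(x_1)=P(Y=\cdot\mid X_1=x_1)$, and we put $\beta=H(Y\mid X_1)$.

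A domain $e$ is a matrix $Q^e$ with rows $Q^e_y\in\mathcal P_{[S]}$. In this domain, $(X_1,Y)$ follows the task, and $X_2$ is drawn from $Q^e_Y$ independently of $X_1$ given $Y$. Let $\mathcal E$ be the set of all domains. This model abstracts the colored-digit and bird-background experiments of [14].

For a predictor $f$ with values in $\mathcal P_{\mathcal Y}$, define
$$\mathcal R^e(f)=\mathbb E^e[-\log f_Y(X)],\qquad L^e(f)=\mathcal R^e(f)-\beta,\qquad L^{o.o.d.}(f)=\sup_{e\in\mathcal E}L^e(f).$$
The finely labeled domain is $e^*$, and we abbreviate its quantities as $Q^*$, $\mathcal R^*$ and $L^*$. We assume that all entries of $Q^*$ are at least $\alpha>0$.

The additional domains are numbered $1,\dots,n$. Since fine labels determine coarse ones, we take $\mathcal E_{ad}=\{e^*,1,\dots,n\}$. The problem posed in [14] is
$$\min_{\Phi\in\mathcal I_{ad},\,w}\mathcal R^*(w\circ\Phi),\tag{1}$$
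where $\mathcal I_{ad}$ consists of the features $\Phi$ for which $P^e(Z\mid\Phi(X))$ has a version common to all $e\in\mathcal E_{ad}$. Both $\Phi$ and $w$ range over all measurable maps, so the learner need not know how $X$ splits. The best predictor based on $\Phi$ is $f_\Phi=P^*(Y=\cdot\mid\Phi(X))$.

Put $J(f)=\sum_s\mathbb E\,\mathrm{KL}(p(X_1)\,\|\,f(X_1,s))$. The domain with uniform rows has excess risk $J(f)/S$. It is also the mixture of $Q^*$ and the domain $(1-Q^*)/(S-1)$, with weights $1/S$ and $1-1/S$. Hence
$$L^{o.o.d.}(f)\ge\max\{J(f)/S,\ -L^*(f)/(S-1)\}.\tag{2}$$
Since $L^e(p)=0$ for every $e$, the invariant predictor is the unique minimizer of the out-of-distribution (o.o.d.) risk, up to null sets.

### 2.2 Two obstacles

The following proposition is proved in Appendix A.

**Proposition 2.1.**

(a) *Suppose that, with positive probability, the support of $p(X_1)$ lies in one coarse class and contains two labels with different rows of $Q^*$. Then, whatever the additional domains are, no solution of (1) is o.o.d. optimal.*

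(b) *Suppose that $X_1$ is atomless and that no proper linear subspace of $\mathbb R^K$ contains $p(X_1)$ almost surely. If $n<(S-1)\max_z|g^{-1}(z)|$, then for every choice of additional domains there is $\Phi\in\mathcal I_{ad}$ such that $P^e(Y\mid\Phi)$ depends on $e\in\mathcal E$.*

Part (a) says that the hierarchy must cut across the confusions between fine labels. For example, "bird or no bird" does not help to distinguish species when the presence of a bird is evident. Part (b) says that, even for a good binary hierarchy, the constraint alone needs at least $(S-1)K/2$ domains.

## 3 The Number of Additional Domains

### 3.1 A sufficient number of random domains

For $v\in\mathcal P_{\mathcal Y}$, let $\tau_r(v)$ be its mass outside its $r$ largest entries. We describe a task by two quantities:
$$\tau_r=\mathbb E\,\tau_r(p(X_1)),\qquad \omega_\kappa=\mathbb E\Big[H(p(X_1))\,\mathbf 1\{\max_z g_*p(X_1)(z)>1-\kappa\}\Big].$$
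The first measures the failure of sparsity. The second is the uncertainty of the fine label on inputs whose coarse label is nearly certain.

We call the task an *$(r,\kappa)$-task* if both vanish. This means that almost every object has at most $r$ plausible labels, and either is unambiguous or gives each coarse class probability at most $1-\kappa$.

We measure the violation of invariance by the coarse calibration error
$$\Delta(f)=\frac1n\sum_{e=1}^n\mathbb E^e\big\|P^e(Z=\cdot\mid f(X))-g_*f(X)\big\|_1 .$$
This quantity involves no fine labels.

**Theorem 3.1 (Upper bound).** *Let $\alpha,\kappa,\sigma\in(0,1)$. Assume that the rows $Q^e_y$, for $e\in[n]$ and $y\in[K]$, are independent and that the law of $Q^e_y$ depends only on $y$. Assume that the first $S-1$ coordinates of each row have covariance matrix at least $\sigma^2I$.*

*There is $C=C(S,\alpha,\kappa,\sigma)$ with the following property. If $r\in[K]$ and*
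$$n\ge Cr\log(2K/r),$$
*then with probability at least $1-\exp(-n/C)$,*
$$L^{o.o.d.}(f)\le\frac4\alpha\Big[L^*(f)+C\sqrt r\,\Delta(f)+8S^2\tau_r+2S\omega_\kappa\Big]\tag{3}$$
*holds simultaneously for all hierarchies, all tasks, all $Q^*$ with entries at least $\alpha$, and all predictors $f$.*

**Corollary 3.2.** *On the same event, the following statements hold.*

(i) *Every solution of (1) satisfies $L^{o.o.d.}\le\frac{8S}{\alpha}(4S\tau_r+\omega_\kappa)$.*

(ii) *For every $(r,\kappa)$-task, the invariant predictor is the unique solution of (1).*

(iii) *Let $\lambda\ge C\sqrt r$. In any family of predictors containing $p$, every minimizer of $\mathcal R^*(f)+\lambda\Delta(f)$ satisfies the bound in (i).*

The proofs are in Appendix B. The additional domains may all be small random perturbations of $e^*$, so they may all share its spurious correlation. Part (iii) gives a criterion for model selection that uses only the labels available in this framework.

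The coefficients of $\tau_r$ and $\omega_\kappa$ in (3) do not depend on $r$, $\kappa$ or $K$. By Proposition 2.1(a), the term $\omega_\kappa$ cannot be omitted.

### 3.2 A matching lower bound

**Theorem 3.3 (Lower bound).** *Assume that two coarse classes each contain at least $k$ labels, and that the rows of the additional domains are independent and uniform on $\mathcal P_{[S]}$. There are $c=c(S)>0$ and a fixed $Q^*$, with entries at least $1/(2S)$, such that the following holds. If $4\le r\le k$ and*
$$1\le n\le c\,r\log(2k/r),$$
*then, on an event of probability at least $1-\exp(-n)$:*

(i) *There is an $(r,\frac12)$-task for which $\Phi=\mathbf 1\{X_2=1\}$ belongs to $\mathcal I_{ad}$ and $L^*(f_\Phi)\le-1/(4S^2)$. Consequently, every solution of (1) has $L^{o.o.d.}\ge1/(4S^3)$.*

(ii) *For one $(r,\frac12)$-task, chosen before the domains are drawn, no solution of (1) is o.o.d. optimal.*

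The proof is in Appendix C. Fix $S$, $\alpha\le1/(2S)$ and $\kappa\le1/2$, and suppose that two coarse classes each contain a fixed fraction of the labels. The two theorems show that the number of uniformly random domains needed for all $(r,\kappa)$-tasks is
$$\Theta\big(r\log(2K/r)\big),\qquad 4\le r\le K.$$
For $r>k$, the lower bound follows by applying Theorem 3.3 with $r=k$. When $S=2$, the feature in (i) is the projection onto $X_2$. Thus the failure already occurs among the variable selections studied in [14].

### 3.3 Domains that follow the hierarchy

The lower bound exploits cancellation between the shifts of different fine classes. Domains that are *less* diverse can prevent this cancellation.

**Theorem 3.4.** *Assume that $Q^e_y=q^e_{g(y)}$ for $e\in[n]$. Assume that, for all $z\ne z'$, the pairs $(q^e_z,q^e_{z'})$, $e\in[n]$, affinely span $\mathcal P_{[S]}\times\mathcal P_{[S]}$. If $\max_zg_*p(X_1)(z)<1$ almost surely, then*
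$$\Delta(f)=0\quad\Longrightarrow\quad L^{o.o.d.}(f)\le L^*(f)/\alpha .$$
*In particular, the invariant predictor is the unique solution of (1).*

The proof is in Appendix D. The spanning condition holds for almost every choice of the $q^e_z$ once $n\ge2S-1$. No sparsity is assumed, and $Q^*$ may depend on the fine label.

When $g$ is the identity, every domain has the required form. Hence $2S-1$ finely labeled random domains would suffice for the tasks in Theorem 3.3. On those tasks, the growth with $r$ and $K$ is caused entirely by coarsening.

## 4 Related Work

**Guarantees for IL.** Known counts of domains mostly concern linear features and fully labeled data [1, 13, 17, 18]. For instance, Wang et al. [18] recover the invariant subspace from $\lceil d_s/K\rceil+1$ domains, where $d_s$ is the spurious dimension, so that more classes help. Kamath et al. [8] treat unrestricted features on two-bit inputs. Dwork, Hu and Shao [4] characterize the number of labeled random domains needed to learn a given hypothesis class.

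The closest guarantee for nonlinear features is due to Toyota and Fukumizu [15]. It uses fine labels and a broader family of domains, and assumes that training invariance already coincides with true invariance. Proposition 2.1(b) shows that the coarse analogue of this assumption can fail while Corollary 3.2 applies.

Conditionally independent backgrounds, and the comparison with an uncorrelated domain in (2), appear in [11, 16]. Model selection by multi-domain calibration is due to Wald et al. [17].

**Compressed sensing of labels.** Hsu et al. [7] showed that $O(r\log K)$ regression problems suffice to predict $r$-sparse label vectors. They design a code, apply it to fine labels, and run a sparse decoder. Here the label map is fixed and may be binary. The measurement matrix consists of unknown background statistics, and (1) neither estimates this matrix nor imposes sparsity.

**Proof techniques.** Lemma B.1 is a standard estimate, proved by the small-ball method [12] and used as a null space property [3]. Lemma B.2 is a list version of Fano's inequality. The lower bound uses a second-moment argument of the kind used in random number partitioning [9], the geometry of random polytopes [5, 10], and Maurey's sampling argument. The new steps are the reduction of (1) to a null space property and the construction of tasks from compressible nonnegative null vectors.

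## 5 Conclusion

Coarse labels can identify the fine invariant predictor from logarithmically many domains, although the constraint they impose admits spurious features until linearly many are available. The hierarchy must separate labels that are confused with each other. With random class-specific shifts, the order $r\log(2K/r)$ is optimal.

The results concern population distributions, finitely many background types, and conditional independence of object and background. They do not cover the gradient penalty used in [14] to approximate (1). The constant in Theorem 3.1 is exponential in $S/\alpha$ and $1/(\alpha\kappa)$, and we have not optimized it. The lower bound concerns problem (1), rather than every possible algorithm.

## Appendix A. Proof of Proposition 2.1

(a) Let $F$ be the set of objects described in the statement, and take $\Phi=(X_1,X_2\mathbf 1_F(X_1))$. On $F$, the coarse label is determined by $X_1$. Thus $P^e(Z\mid\Phi)=g_*p(X_1)$ in every domain. On $F$, the variables $Y$ and $X_2$ are dependent given $X_1$ in $e^*$, so $L^*(f_\Phi)<0$. The claim follows from (2).

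(b) Consider matrices $D\in\mathbb R^{K\times S}$ supported on the rows of a largest coarse class, with $\langle Q^*_y,D_y\rangle=0$ for all $y$. They form a space of dimension greater than $n$. Choose a nonzero one such that $\sum_y\langle Q^e_y,D_y\rangle=0$ for all $e\in[n]$.

By Lyapunov's theorem, an atomless finite-dimensional vector measure has convex range. The range of $F\mapsto(P(X_1\in F,Y=y))_y$ also spans $\mathbb R^K$ and is symmetric about $P_Y/2$. It therefore contains a neighborhood of $P_Y/2$. For small $\varepsilon>0$, choose sets $F_s$ with vector measure $P_Y/2+\varepsilon D(\cdot,s)$, and put $\Phi(x_1,s)=\mathbf 1_{F_s}(x_1)$. Then
$$P^e(\Phi=1,Y=y)=P_Y(y)/2+\varepsilon\langle Q^e_y,D_y\rangle.$$
So $\Phi$ is independent of $Z$ throughout $\mathcal E_{ad}$, and independent of $Y$ in $e^*$. Choose $(y,s)$ with $D(y,s)\neq0$, and replace row $y$ of $Q^*$ by the point mass at $s$. In the resulting domain, $\Phi$ is not independent of $Y$. ∎

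## Appendix B. Proof of Theorem 3.1 and Corollary 3.2

### B.1 Decomposition of the risk

We may assume that $\mathcal R^*(f)<\infty$. Since $Q^*\ge\alpha$, this gives $J(f)<\infty$. Let $\mu$ be the product of $P_{X_1}$ and counting measure on $[S]$. At a point $(x_1,s)$, write $p=p(x_1)$, $f=f(x_1,s)$ and $\mathrm{KL}=\mathrm{KL}(p\|f)$, and put
$$\ell^e=\sum_yQ^e_y(s)\,p_y\log\frac{p_y}{f_y},\qquad G^e=\sum_yQ^e_y(s)(p_y-f_y).$$
Then $L^e(f)=\int\ell^e d\mu$, $J(f)=\int\mathrm{KL}\,d\mu$, and $|G^e|\le1$.

The function $\psi(a,b)=a\log(a/b)-a+b$ is nonnegative, and $\sum_y\psi(p_y,f_y)=\mathrm{KL}$. Since $\ell^e=\sum_yQ^e_y(s)\psi(p_y,f_y)+G^e$, we have
$$\ell^*\ge\alpha\,\mathrm{KL}+G^*,\qquad \ell^e\le\mathrm{KL}+G^e\quad(e\in\mathcal E).\tag{4}$$

Let $\nu$ be the image of $\mu$ under $f$. Let $M_v(y,s)$ be the density, with respect to $\nu(dv)$, of $P(Y=y,\ f(X_1,s)\in dv)$. We write $M_v(y)\in\mathbb R^S$ for its rows. For every Borel set $A\subset\mathcal P_{\mathcal Y}$,
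$$\int_{f\in A}G^e d\mu=\int_A\sum_y\langle Q^e_y-\bar Q^e_v,M_v(y)\rangle\,d\nu,\qquad \bar Q^e_v=\sum_yv_yQ^e_y.\tag{5}$$
Finally, put $u^e_v(z)=\sum_{g(y)=z}\langle Q^e_y,M_v(y)\rangle$ and $|u_v^e|=\sum_zu_v^e(z)$. Then
$$\Delta(f)=\frac1n\sum_{e=1}^n\int\big\|u^e_v-|u^e_v|\,g_*v\big\|_1d\nu.\tag{6}$$

### B.2 Three lemmas

Let $d=K(S-1)$ and $m=\lfloor n/2\rfloor$. For $i\in[m]$, define
$$\xi_i=\big(Q^{2i}_y(s)-Q^{2i-1}_y(s)\big)_{y\in[K],\,s<S}\in\mathbb R^d.$$

**Lemma B.1.** *There are $c_0,C_0>0$, depending only on $\sigma$, with the following property. If $R\ge1$ and $m\ge C_0R^2\log(2+d/R^2)$, then with probability at least $1-\exp(-2c_0^2m)$,*
$$\|V\|_2\le\frac{\|V\|_1}{R}+\frac1{c_0m}\sum_{i=1}^m|\langle\xi_i,V\rangle|\qquad\text{for all }V\in\mathbb R^d.$$

**Lemma B.2.** *Let $p,v\in\mathcal P_{\mathcal Y}$, $\Lambda\ge1$, and let $t\ge2r\exp(\Lambda)$ be an integer. If $T$ indexes the $\min(t,K)$ largest entries of $v$, then*
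$$p(T^c)\le\mathrm{KL}(p\|v)/\Lambda+2\tau_r(p).$$

Put $\gamma=\exp(-3/(\alpha\kappa))$ and $\mathcal B=\{v:\max_zg_*v(z)\le1-\gamma\}$.

**Lemma B.3.** *Let $h=H(p)\mathbf 1\{\max_zg_*p(z)>1-\kappa\}$. At $\mu$-almost every point with $f\notin\mathcal B$, and for every $e\in\mathcal E$,*
$$\ell^*\ge\tfrac\alpha2\mathrm{KL}-h,\qquad \ell^e\le2\,\mathrm{KL}+h.$$

We first deduce the theorem and the corollary from these lemmas.

**Proof of Theorem 3.1.** Set
$$\Lambda=4S/\alpha,\qquad t=\lceil2r\exp(\Lambda)\rceil,\qquad R=2\sqrt{tS}/\gamma.$$
The ratio $R^2/r$ is at least $S$, and is bounded above in terms of $S,\alpha,\kappa$. In particular, $d/R^2\le K/r$. Lemma B.1 therefore applies when $C$ is large enough. We work on its event, which depends only on the additional domains.

Fix $v\in\mathcal B$. There is $B\subset\mathcal Z$ with $\pi:=g_*v(B)\in[\gamma,1-\gamma]$. Indeed, take a single coarse label of mass at least $\gamma$ if one exists. Otherwise, add labels until the mass first reaches $\gamma$, and use $\gamma\le1/3$. Let $T$ be the set in Lemma B.2. Breaking ties in a fixed order makes $B$ and $T$ measurable in $v$.

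For $s<S$, define
$$D(y,s)=M_v(y,s)-M_v(y,S),\qquad V(y,s)=(\mathbf 1\{g(y)\in B\}-\pi)\,D(y,s).$$
Entrywise, $\gamma|D|\le|V|\le|D|$. A difference of two probability vectors has sum zero, so
$$\langle\xi_i,V\rangle=\big(u^{2i}_v(B)-\pi|u^{2i}_v|\big)-\big(u^{2i-1}_v(B)-\pi|u^{2i-1}_v|\big).$$
Put $\rho(v)=m^{-1}\sum_i|\langle\xi_i,V\rangle|$. By (6) and $m\ge n/3$, we have $\int_{\mathcal B}\rho\,d\nu\le3\Delta(f)$.

Let $D_T$ denote the rows of $D$ in $T$. Cauchy–Schwarz and Lemma B.1 give
$$\|D_T\|_1\le\frac{\sqrt{tS}}\gamma\|V\|_2\le\frac12\|D\|_1+\frac R{2c_0}\rho(v).$$
Consequently,
$$\|D\|_1\le2\|D_{T^c}\|_1+\frac R{c_0}\rho(v)\le2S\sum_{y\notin T}\sum_sM_v(y,s)+\frac R{c_0}\rho(v).\tag{7}$$

Write $J_{\mathcal B}=\int_{f\in\mathcal B}\mathrm{KL}\,d\mu$. By Lemma B.2 and the fact that $\mu$ has total mass $S$,
$$\int_{\mathcal B}\sum_{y\notin T(v)}\sum_sM_v(y,s)\,d\nu=\int_{f\in\mathcal B}p\big(T(f)^c\big)d\mu\le\frac{J_{\mathcal B}}\Lambda+2S\tau_r.$$
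The vector $Q^e_y-\bar Q^e_v$ has sum zero and entries in $[-1,1]$. Hence the integrand on the right of (5) is at most $\|D\|_1$ in absolute value. Integrating (7), we obtain, for every $e\in\mathcal E$,
$$\Big|\int_{f\in\mathcal B}G^ed\mu\Big|\le\frac\alpha2J_{\mathcal B}+4S^2\tau_r+\frac{3R}{c_0}\Delta(f).$$

Now use (4) on $\{f\in\mathcal B\}$ and Lemma B.3 on its complement, noting that $\int h\,d\mu=S\omega_\kappa$. With $\eta=4S^2\tau_r+S\omega_\kappa+3R\Delta(f)/c_0$, this yields
$$L^*(f)\ge\tfrac\alpha2J(f)-\eta,\qquad L^{o.o.d.}(f)\le2J(f)+\eta.$$
Thus $L^{o.o.d.}(f)\le\frac4\alpha(L^*(f)+2\eta)$, which is (3). ∎

**Proof of Corollary 3.2.** Every domain is absolutely continuous with respect to $e^*$. For $\Phi\in\mathcal I_{ad}$, it follows that $P^e(Z\mid\Phi)=g_*f_\Phi$ almost surely in each additional domain. The tower property gives $\Delta(f_\Phi)=0$.

The feature $X_1$ is feasible and attains risk $\beta$. Any solution equals $f_\Phi$ almost surely and has $L^*\le0$, so (3) gives (i).

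For an $(r,\kappa)$-task, (2) and (3) show that every feasible $\Phi$ with $L^*(f_\Phi)\le0$ satisfies $f_\Phi=p$. This proves (ii).

Finally, $\Delta(p)=0$, so the minimizer in (iii) satisfies $L^*+\lambda\Delta\le0$. Apply (3). ∎

### B.3 Proofs of the lemmas

**Proof of Lemma B.1.** Let $\|V\|_2=1$ and $W=\langle\xi_1,V\rangle$. This is a sum, over $y$, of independent centered variables bounded by $\sqrt2\|V_y\|_2$. Hence $\mathbb EW^2\ge2\sigma^2$ and $\mathbb EW^4\le12$. The Paley–Zygmund inequality gives $P(|W|\ge\sigma)\ge\sigma^4/12$. With $\phi(x)=\min(|x|,1)$ and $c_0=\sigma^5/36$, we obtain $\mathbb E\phi(W)\ge3c_0$.

Let $\mathcal V=\{V:\|V\|_2=1,\ \|V\|_1\le R\}$ and
$$\Gamma=\sup_{V\in\mathcal V}\Big(\mathbb E\phi(\langle\xi_1,V\rangle)-\frac1m\sum_i\phi(\langle\xi_i,V\rangle)\Big).$$
Symmetrization and contraction give $\mathbb E\Gamma\le2m^{-1/2}\,\mathbb E\sup_{\mathcal V}\langle\zeta,V\rangle$. Here $\zeta=m^{-1/2}\sum_i\varepsilon_i\xi_i$, with independent random signs $\varepsilon_i$.

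Each coordinate satisfies $P(|\zeta_j|>x)\le2\exp(-x^2/2)$. Integrating this tail gives $\mathbb E(|\zeta_j|-u)_+^2\le4\exp(-u^2/2)$ for $u\ge0$. Take $u=\sqrt{2\log(2+d/R^2)}$. Then
$$\mathbb E\sup_{\mathcal V}\langle\zeta,V\rangle\le uR+\mathbb E\|(|\zeta|-u)_+\|_2\le(u+2)R.$$
For large $C_0$, we therefore have $\mathbb E\Gamma\le c_0$. By the bounded differences inequality, $\Gamma\le2c_0$ with the stated probability.

On this event, $m^{-1}\sum_i|\langle\xi_i,V\rangle|\ge c_0\|V\|_2$ whenever $\|V\|_1\le R\|V\|_2$. For all other $V$, the assertion is immediate. ∎

**Proof of Lemma B.2.** We may assume that $t<K$. Let $U$ index the $r$ largest entries of $p$, and put $\theta=\min_{y\in T}v_y$. For every real $u$,
$$\psi(a,b)\ge ua-(\exp(u)-1)b.$$
Apply this to $\psi(p_y,v_y)$ with $u=\Lambda$ on $U\setminus T$, with $u=-\log2$ on $T\setminus U$, and with $u=0$ elsewhere. We obtain
$$\mathrm{KL}(p\|v)\ge\Lambda p(U\setminus T)-r(\exp(\Lambda)-1)\theta-\tau_r(p)\log2+\tfrac12(t-r)\theta.$$
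By the assumption on $t$, the right side is at least $\Lambda p(U\setminus T)-\tau_r(p)$. Since $p(T^c)\le p(U\setminus T)+\tau_r(p)$, the claim follows. ∎

**Proof of Lemma B.3.** Suppose first that $\max_zg_*p(z)\le1-\kappa$. Some coarse class has $f$-mass greater than $1-\gamma$, while its complement has $p$-mass at least $\kappa$. Data processing gives
$$\mathrm{KL}\ge\kappa\log(1/\gamma)-\log2\ge2/\alpha.$$
Thus $|G^e|\le1\le\frac\alpha2\mathrm{KL}$, and (4) proves both inequalities.

Otherwise $h=H(p)$. The terms $-p_y\log f_y$ are nonnegative and sum to $\mathrm{KL}+H(p)$. The terms $-p_y\log p_y$ are nonnegative and sum to $H(p)$. Weighting them by $Q_y^e(s)$ gives $\ell^*\ge\alpha\,\mathrm{KL}-H(p)$ and $\ell^e\le\mathrm{KL}+H(p)$. ∎

## Appendix C. Proof of Theorem 3.3

Put $l=\lfloor r/4\rfloor$, so that $l\ge r/7$. Call a probability vector *$l$-empirical* if it is an average of $l$ point masses, with repetitions allowed. Fix $\delta\in(0,1/2]$ so small that the geometric law $((1-\delta)\delta^j)_{j\ge0}$ has entropy at most $1/(4S^2)$. All constants below depend only on $S$.

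For each label $y$, let $A_y=(Q^e_y(1)-1/S)_{e\in[n]}$. All entries are i.i.d. and centered, and have a density with support $[-1/S,1-1/S]$. Write $Ax=\sum_yx_yA_y$.

**Lemma C.1.** *Fix a pool of $\lfloor k/2\rfloor$ labels, and let $c$ be sufficiently small. There is a bounded set $\mathcal C\subset\mathbb R^n$ containing $0$ such that, with probability at least $1-\exp(-3n)$, every $\theta\in\mathcal C$ can be written as*
$$\theta=Ax+\delta\theta',$$
*where $\theta'\in\mathcal C$ and $x$ is an $l$-empirical vector on the pool.*

**Proof of Theorem 3.3.** In each of the two coarse classes, choose two disjoint pools of size $\lfloor k/2\rfloor$. Set $Q^*_y(1)=3/(2S)$ on one pool and $Q^*_y(1)=1/(2S)$ on the other. Divide the remaining probability equally among the other backgrounds. Give all other labels uniform rows. Every entry of $Q^*$ is at least $1/(2S)$.

With probability at least $1-4\exp(-3n)\ge1-\exp(-n)$, Lemma C.1 holds for all four pools. Iterate it, starting from $\theta=0$. Since $\mathcal C$ is bounded, each pool $a\in[4]$ has $l$-empirical vectors $x^{a,0},x^{a,1},\dots$ such that
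$$\sum_{j\ge0}\delta^jAx^{a,j}=0.\tag{8}$$

(i) Let $P(X_1=j)=(1-\delta)\delta^j$ and $p(j)=\frac14\sum_ax^{a,j}$. Each posterior has at most $r$ nonzero entries and gives mass $1/2$ to each of the two coarse classes. This is an $(r,\frac12)$-task.

By (8), in every additional domain the event $X_2=1$ has probability $1/S$ given the pool of $Y$. In $e^*$, it has probability $1/S$ given $Z$, because the two pools in each coarse class have equal mass. Thus $\Phi=\mathbf 1\{X_2=1\}$ is independent of $Z$ throughout $\mathcal E_{ad}$, and $\Phi\in\mathcal I_{ad}$.

Pinsker's inequality bounds the mutual information in $e^*$ from below by $I^*(\Phi;Y)\ge2(1/(2S))^2$. Therefore
$$L^*(f_\Phi)=I(X_1;Y)-I^*(\Phi;Y)\le H(X_1)-\frac1{2S^2}\le-\frac1{4S^2}.$$
Any solution of (1) has at most this training risk, and (2) gives the assertion.

(ii) Let $\mathcal T$ be the finite set of all vectors $\frac14\sum_ax^a$, where $x^a$ is $l$-empirical on pool $a$. Define a task by $X_1=(q,U)$ and $p(q,U)=q$, with $q$ uniform on $\mathcal T$ and $U$ independent and uniform on $[0,1]$. This task does not depend on the domains.

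Let $w(q)$ be the probability of posterior $q$ in the task of part (i), and put $F=\{U\le w(q)\}$. Conditionally on $F$, the pair $(p(X_1),Y)$ has the same law as in part (i). Let $\Phi$ record $X_1$ outside $F$, and record only $\mathbf 1\{X_2=1\}$ on $F$, using disjoint ranges. Then $\Phi\in\mathcal I_{ad}$ and $L^*(f_\Phi)\le-1/(4S^2|\mathcal T|)<0$. Apply (2). ∎

**Proof of Lemma C.1.** The pool has at least $k/3$ labels. We distinguish two cases.

*Case 1: $l\le k^{1/4}$.* Take $\mathcal C=l^{-1/2}[-1/S,1/S]^n$. For a set $T$ of $l$ labels, put $W_T=l^{-1/2}\sum_{y\in T}A_y$. It suffices to show that every point of $[-1/S,1/S]^n$ is within $\delta/S$ of some $W_T$ in the maximum norm.

There is $c_1>0$, independent of $l$, such that each coordinate of $W_T$ satisfies
$$P\big(|W_T(e)-\vartheta|\le\delta/(2S)\big)\ge c_1\qquad\text{for all }|\vartheta|\le1/S.\tag{9}$$
For large $l$, this follows from uniform convergence in the central limit theorem. For each of the remaining values of $l$, the probability is positive and continuous in $\vartheta$.

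Fix a target $\vartheta\in[-1/S,1/S]^n$. A *batch* consists of $l$ disjoint lists, each containing $N=\lceil l\exp(n/(c_1l))\rceil$ labels. Let $\Sigma$ count the sets $T$ that take one label from each list and satisfy $\|W_T-\vartheta\|_\infty\le\delta/(2S)$.

For a symmetric square-integrable function $\chi$ of $l$ i.i.d. variables, Hoeffding's decomposition [6] gives
$$\operatorname{Var}\big(\mathbb E[\chi\mid\text{the first }j\text{ variables}]\big)\le\frac jl\operatorname{Var}\chi.$$
Indeed, the two variances have the forms $\sum_{i\ge1}\binom ji s_i$ and $\sum_{i\ge1}\binom li s_i$ with $s_i\ge0$, and $\binom ji\le\frac jl\binom li$.

Apply this to the indicator in (9) divided by its mean, whose variance is at most $1/c_1$. Suppose that $T$ and $T'$ share $j$ labels. In each coordinate, their joint success probability is at most $1+j/(c_1l)$ times the product of their individual success probabilities. The coordinates are independent, and the overlap of two uniformly chosen sets is binomial with parameters $l$ and $1/N$. Hence
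$$\frac{\mathbb E\Sigma^2}{(\mathbb E\Sigma)^2}\le\Big(1+\frac{\exp(n/(c_1l))}{N}\Big)^l\le\Big(1+\frac1l\Big)^l\le3.$$
So a batch succeeds for this target with probability at least $1/3$.

The cube has a $\delta/(2S)$-net with $\lceil2/\delta\rceil^n$ points. By a union bound, $C_1n$ disjoint batches succeed for all net points with probability at least $1-\exp(-3n)$, for a suitable integer $C_1$. Since $n\le7cl\log k$, these batches use at most
$$2C_1nl^2\exp(n/(c_1l))\le14C_1c\,k^{3/4+7c/c_1}\log k$$
labels. This is at most $k/3$ when $c$ is small.

*Case 2: $l>k^{1/4}$.* Let $\sigma_0^2$ be the variance of an entry of $A_y$. Put
$$b=\frac{2n}{\delta^2l},\qquad \mathcal C=\{\theta:\|\theta\|_\infty\le\sigma_0^2/2,\ \|\theta\|_2^2\le b\}.$$
We first show that $\mathcal C$ lies in the convex hull of the vectors $A_y$ of the pool.

Fix $\theta\in\mathcal C$, and tilt the law of $A_y$ by the density $\prod_e(1+\theta_eA_y(e)/\sigma_0^2)$. Each factor is at least $1/2$, and the density has second moment at most $\exp(b/\sigma_0^2)$. Under the tilted law, the coordinates are independent, with means $\theta_e$ and variances at least $\sigma_0^2/2$. Each differs from its mean by at most $1$.

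For a unit vector $w$, the variable $W=\langle w,A_y-\theta\rangle$ is therefore centered under the tilted law, with $\tilde{\mathbb E}W^2\ge\sigma_0^2/2$ and $\tilde{\mathbb E}W^4\le3$. Hölder's inequality gives
$$\frac{(\tilde{\mathbb E}W^2)^{3/2}}{(\tilde{\mathbb E}W^4)^{1/2}}\le\tilde{\mathbb E}|W|=2\tilde{\mathbb E}W_+\le2\big(\tilde{\mathbb E}W^2\cdot\tilde P(W\ge0)\big)^{1/2}.$$
Thus $\tilde P(W\ge0)\ge\sigma_0^4/48$. Returning to the original law by Cauchy–Schwarz, every closed halfspace meeting $\mathcal C$ has probability greater than
$$q=\tfrac12(\sigma_0^4/48)^2\exp(-b/\sigma_0^2).$$

We use the $\varepsilon$-net theorem [2] for halfspaces in $\mathbb R^n$, which have VC dimension $n+1$. It states that an i.i.d. sample of size at least
$$\max\Big\{\frac4q\log_2\frac2\eta,\ \frac{8(n+1)}q\log_2\frac{13}q\Big\}$$
meets every halfspace of probability greater than $q$, with probability at least $1-\eta$. For $\eta=\exp(-3n)$, the required size is at most $C_2n\exp(C_2n/r)$. If $C_2c\le1/2$, then $\log x\le\sqrt x$ bounds this by
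$$C_2c\,r\log(2k/r)\,(2k/r)^{1/2}\le2C_2ck.$$
This is at most $k/3$ for small $c$. By separation, $\mathcal C$ lies in the convex hull with probability at least $1-\exp(-3n)$.

On this event, write any $\theta\in\mathcal C$ as $A\bar x$, with $\bar x$ a probability vector on the pool. Let $x$ be the empirical law of $l$ independent draws from $\bar x$. Since $\mathbb E\|Ax-\theta\|_2^2\le n/l$, Markov's inequality gives $\|Ax-\theta\|_2^2\le\delta^2b$ with probability at least $1/2$. Hoeffding's inequality gives
$$P\big(\|Ax-\theta\|_\infty>\delta\sigma_0^2/2\big)\le2n\exp(-l\delta^2\sigma_0^4/2).$$
Here $1\le n\le ck$, so $k\ge1/c$. As $l>k^{1/4}$, the last bound is less than $1/2$ for small $c$. Some $x$ therefore satisfies $\theta-Ax\in\delta\mathcal C$. ∎

## Appendix D. Proof of Theorem 3.4

We use the notation of Appendix B.1, and may assume that $\mathcal R^*(f)<\infty$. Then the support of $f$ contains that of $p$, $\mu$-almost everywhere. Hence $g_*v$ is not a point mass for $\nu$-almost every $v$.

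Put $N_v(z)=\sum_{g(y)=z}M_v(y)\in\mathbb R^S$. By (6), the condition $\Delta(f)=0$ gives
$$\langle q^e_z,N_v(z)\rangle=|u^e_v|\,g_*v(z)\qquad(e\in[n],\ z\in\mathcal Z)$$
for almost every $v$. For each $z$, choose $z'\ne z$ with $g_*v(z')>0$. The affine function
$$(q,q')\mapsto g_*v(z')\langle q,N_v(z)\rangle-g_*v(z)\langle q',N_v(z')\rangle$$
vanishes at every $(q^e_z,q^e_{z'})$. By the spanning assumption, it vanishes on $\mathcal P_{[S]}\times\mathcal P_{[S]}$. Thus $N_v(z)$ is a constant vector.

Summing over $z$ shows that $m_v=\sum_yM_v(y,s)$ does not depend on $s$. Also $\int m_v\,d\nu=1$. For every $e\in\mathcal E$, equation (5) now gives
$$\int G^ed\mu=\int\sum_y\langle Q^e_y,M_v(y)\rangle\,d\nu-\int m_v\,d\nu=1-1=0.$$
By (4), $L^*(f)\ge\alpha J(f)$ and $L^{o.o.d.}(f)\le J(f)$. This proves the inequality. Uniqueness follows as in the proof of Corollary 3.2(ii). ∎
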